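# Who Gets Paid in a Bipartite $b$-Matching Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazirani showed that a player of the assignment game is paid by some core imputation exactly when she is matched in every maximum weight matching. We ask who can be paid in the two bipartite $b$-matching games, whose cores may contain imputations that no optimal dual solution yields. We prove the following.

1. If the maximum weight $b$-matching is unique, then in both games the players who can be paid are exactly the matched ones. The dimension of the core is the number of players minus the number of components of this $b$-matching.
2. In the constrained game (each edge is used at most once), deciding whether a player can be paid is co-NP-complete, even if $b\le 3$ and there are exactly two maximum weight $b$-matchings.
3. In the unconstrained game, the same question can be answered in time $2^{O(k)}$ times a polynomial, where $k$ is the dimension of the optimal face of the $b$-matching LP.
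4. For unbounded $k$, the unconstrained problem is co-NP-complete, even with unit weights and $b\le 50$. The dependence on $k$ is optimal under the Exponential Time Hypothesis. For the same class of games, it is NP-complete to decide whether every core imputation comes from the dual.

## 1 Introduction

A core imputation divides the worth of a game so that no coalition can do better on its own. The most basic thing a player may want to know is whether any such division gives her anything. For the assignment game, Vazirani [Vaz22] proved that one does if and only if she is *essential*, i.e., matched in every maximum weight matching. His proof applies strict complementarity to the theorem of Shapley and Shubik [SS71], which identifies the core with the optimal dual solutions.

The same paper studies two bipartite $b$-matching games. In its tennis setting, a club enters mixed doubles teams in several tournaments, and player $q$ is available for $b_q$ of them. A team may be entered repeatedly in the *unconstrained* game and only once in the *constrained* game. The dual now describes only part of the core, and [Vaz22] remarks that its characterizations survive only for that part. This leaves three questions about the entire core.

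1. Which players can be paid? More generally, which teams and coalitions can receive more than their worth?
2. How does the answer depend on *degeneracy*, i.e., on ties among maximum weight $b$-matchings?
3. Can one tell whether a game has any core imputation besides the dual ones?

Without ties, the first question has a simple answer in both games. A coalition can be overpaid exactly when it is not a union of components of the optimal $b$-matching (Theorem 2). In particular, every matched player can be paid. In the unconstrained game this includes players with spare capacity, to whom the dual gives nothing.

With ties, the two games behave very differently. In the constrained game, a single tie suffices for intractability: the problem is co-NP-complete for games with $b\le3$ and exactly two optimal $b$-matchings (Theorem 3). If either number is lowered, the problem can be solved in polynomial time.

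In the unconstrained game the difficulty grows gradually. Let $k$ be the dimension of the convex hull of the optimal $b$-matchings. In time $2^{O(k)}$ times a polynomial, we find one core imputation that overpays every coalition that can be overpaid (Theorem 4). Weights and capacities are arbitrary here. By contrast, testing membership in the core is co-NP-hard already for $k=0$; see Section 2.

Under the Exponential Time Hypothesis, this dependence on $k$ cannot be improved. Given a formula, we construct an unconstrained game with unit weights and $b\le 50$ in which *every* player is essential. If the formula is unsatisfiable, some core imputation pays everybody. If it is satisfiable, the core is a single dual imputation that pays nothing to one whole side (Theorem 5). This also shows that the third question is intractable for the unconstrained game.

## 2 Related Works

The constrained game was studied by Sotomayor [Sot92], and the unconstrained one, under the name transportation game, by Sánchez-Soriano et al. [SLG01]. Dual imputations go back to Owen [Owe75]. Samet and Zemel [SZ84] gave a necessary and sufficient condition for them to exhaust the core of an LP-game. Theorem 5 shows that testing for this is NP-complete already for transportation games.

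Our first question was understood in cases where the core has a short description. For the assignment game it is answered in [Vaz22], and Núñez and Rafels [NR08] studied the dimension of its core. For unconstrained games with constant $b$, see [Vaz23]. The core also has a description of polynomial size when one side has unit capacities [BHIM10, ANS24]. Example 4 of [ANS24] is such a market in which essential players are unpaid.

Testing whether a *given* imputation is in the core is co-NP-complete in both games. Biró et al. [BKPW18] proved this for the constrained game with $b\equiv3$. Gangam, Taherijam and Vazirani [GTV25] proved it for the unconstrained game, by a reduction from Knapsack whose instances have a unique optimal $b$-matching. These reductions say nothing about our question: in their instances every optimal $b$-matching saturates every player, so the dual already pays everyone. Finding a max-min core imputation of the unconstrained game [GTV25] and the nucleolus of the constrained game [KTZ24] are NP-hard. For the constrained game with $b\le2$, the core can be separated in polynomial time [BKPW18, SV24].

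Several of our tools are standard. Theorem 1 specializes the duality of Bondareva [Bon63] and Shapley [Sha67]. Lemma 2 is a combinatorial form of facial reduction [BW81]. Deleting leaves and counting paths is the usual treatment of graphs with few independent cycles. The device of giving every vertex private partners appears in [BKPW18, GTV25].

## 3 The Core of Bipartite $b$-Matching Games

### 3.1 Definitions and Preliminary Facts

An instance $I$ consists of a bipartite graph $G=(U,V,E)$, positive rational weights $w$ and positive integer capacities $b$, written in binary. Let $N=U\cup V$ and $n=|N|$. Vertices are *players* and edges are *teams*.

A *$b$-matching* is a vector $x\in\mathbb Z_+^E$ with $\deg_x(q):=\sum_{e\ni q}x_e\le b_q$ for all $q$. It *saturates* $q$ if equality holds. In the constrained game we also require $x\le1$. The *worth* $p(S)$ of a coalition $S$ is the maximum weight of a $b$-matching of $G[S]$. The *core* is
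$$C(I)=\{\pi\in\mathbb R^N:\ \pi(N)=p(N),\ \ \pi(S)\ge p(S)\text{ for all }S\subseteq N\}.$$

**Definition 1.** A core imputation $\pi$ *overpays* $S$ if $\pi(S)>p(S)$. A coalition is *always fairly paid* if no core imputation overpays it. A player $q$ is *paid sometimes* if $\pi_q>0$ for some $\pi\in C(I)$, and *never paid* otherwise.

Thus $q$ is never paid exactly when $\{q\}$ is always fairly paid. We treat a team as a coalition of two players.

The LP-relaxation of the $b$-matching problem has the dual
$$\min\ \sum_q b_qy_q+\sum_e z_e\quad\text{s.t.}\quad y_i+y_j+z_e\ge w_e\ \ \ \forall e=(i,j),\qquad y,z\ge0, \tag{1}$$
where $z=0$ in the unconstrained game. The set $D(I)$ of *dual imputations* is obtained from optimal solutions by giving $b_qy_q$ to $q$ and dividing $z_e$ between the ends of $e$.

We call the maximum weight $b$-matchings of $G$ *optimal*. By total unimodularity, their convex hull is the optimal face of the primal LP. Its dimension is denoted by $k$. The game is *non-degenerate* if $k=0$.

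**Definition 2.** A player is *essential* if every optimal $b$-matching matches her at least once, and *full* if every optimal $b$-matching saturates her. A team is *essential* if every optimal $b$-matching uses it, and *subpar* if none does.

**Definition 3.** Let $x$ be a $b$-matching of $G[S]$. The pair $(S,x)$ is *tight* if:

1. $x$ uses no subpar team;
2. $x$ saturates every full player of $S$;
3. in the constrained game, $x$ uses every essential team having an end in $S$.

A coalition is *tight* if it belongs to a tight pair. The *components* of $(S,x)$ are the vertex sets of the components of the graph on $S$ formed by the teams that $x$ uses. Unmatched players count as components.

Clearly, every component of a tight pair is tight.

**Lemma 1.** *One can compute in polynomial time an imputation $\pi^0\in D(I)$ such that $\pi^0(S)\ge w\cdot x$ for every $b$-matching $x$ of $G[S]$, with equality if and only if $(S,x)$ is tight. Hence $\pi^0$ is in the core and overpays exactly the coalitions that are not tight.*

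*Proof.* For a feasible solution of (1), put $\pi_q=b_qy_q+\frac12\sum_{e\ni q}z_e$. Then
$$\pi(S)-w\cdot x=\sum_{q\in S}y_q\big(b_q-\deg_x(q)\big)+\sum_e z_e\Big(\frac{|e\cap S|}2-x_e\Big)+\sum_{e=(i,j)}x_e(y_i+y_j+z_e-w_e), \tag{2}$$
and every term on the right is non-negative.

Compute a strictly complementary pair of optimal LP solutions $x^*$ and $(y,z)$; see [Sch86]. Then $y_q>0$ exactly for the full players, and the dual constraint is slack exactly for the subpar teams. In the constrained game, $z_e>0$ exactly for the essential teams. So the right side of (2) vanishes exactly for tight pairs. ∎

We keep the possibly fractional solution $x^*$ for later use. It is positive exactly on the teams that are not subpar, and it saturates exactly the full players.

### 3.2 A criterion for being always fairly paid

**Theorem 1.** *In either game, a non-empty coalition $S$ is always fairly paid if and only if there are weights $\lambda_T\ge0$, supported on tight coalitions, with $\sum_T\lambda_T\mathbf 1_T=\mathbf 1_N$ and $\lambda_S>0$.*

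*Proof.* $(\Leftarrow)$ For $\pi\in C(I)$ we have
$$\sum_T\lambda_T\pi(T)=p(N)=\sum_T\lambda_T\pi^0(T)=\sum_T\lambda_Tp(T).$$
Hence $\pi(T)=p(T)$ whenever $\lambda_T>0$.

$(\Rightarrow)$ The core is the optimal face of the LP that minimizes $\pi(N)$ subject to $\pi(T)\ge p(T)$ for all non-empty $T$. By strict complementarity, its dual has an optimal solution $\lambda\ge0$ with $\sum_T\lambda_T\mathbf 1_T=\mathbf 1_N$ and $\lambda_S>0$. Complementary slackness with $\pi^0$ shows that $\lambda$ is supported on tight coalitions. ∎

**Corollary 1.** *For given $G$ and $b$, the always fairly paid coalitions depend on $w$ only through the set of optimal $b$-matchings. They include all unions of components of an optimal $b$-matching. Moreover,*
$$q\text{ is full}\ \Rightarrow\ q\text{ is paid sometimes}\ \Rightarrow\ q\text{ is essential}.$$

*Proof.* Tightness is defined from the optimal $b$-matchings alone. A union of components and its complement are both tight. If $q$ is full, then $\{q\}$ is not tight. If $q$ is not essential, then $\{q\}$ is a component of some optimal $b$-matching. ∎

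The statement about components is well known; see, e.g., [KTZ24]. When $b\equiv1$, full and essential coincide, and we recover the theorem of [Vaz22]. The players left to decide are those who are essential but not full.

**Example 1.** Take the cycle $q,v_1,v_2,v_3$, with $b_q=2$ and all other capacities $1$. The two edges at $q$ have weight $1$ and the others have weight $2$. There are two optimal $b$-matchings, of weight $3$, and both match $q$. The coalitions $\{v_1,v_2\}$, $\{v_2,v_3\}$ and $\{q,v_1,v_3\}$ each have worth $2$. Adding their constraints gives $6-\pi_q\ge6$, so $q$ is never paid.

**Remark 1.** By LP-duality, the validity of a linear inequality on $C(I)$ can be certified using $\pi(N)=p(N)$ and at most $n$ core inequalities, with multipliers of polynomial size. Worths are computable in polynomial time, so validity is in NP.

## 4 The Core of Non-Degenerate Games

**Theorem 2.** *In either game, suppose the optimal $b$-matching $M$ is unique and has $c$ components. Then a coalition is always fairly paid if and only if it is a union of components of $M$. In particular, $\dim C(I)=n-c$, and*
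$$q\text{ is paid sometimes}\iff q\text{ is matched in }M.$$
*A core imputation that overpays all other coalitions can be found in polynomial time.*

In the unconstrained game we must leave $D(I)$ to prove this. We do so by making side payments of geometrically decreasing size along teams. A coalition *splits* a team if it contains exactly one of its ends.

**Definition 4.** A *welding sequence* is a sequence of teams $e_1,\dots,e_r$, each with a designated end $a_i\in e_i$, with the following property. If $(S,x)$ is tight, $S$ splits none of $e_1,\dots,e_{i-1}$, and $a_i\in S$, then $x_{e_i}>0$. The teams in the sequence are *welded*. A tight coalition that splits no welded team is *intact*.

**Lemma 2.** *Given a welding sequence, one can compute in polynomial time a core imputation $\pi^1$ that overpays exactly the coalitions that are not intact.*

*Proof.* Let $a_i'$ be the other end of $e_i$, and let $Q$ be a common denominator of $w$ and $\pi^0$. Put
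$$\delta=\sum_{i=1}^r2^{-i}\big(\mathbf 1_{a_i'}-\mathbf 1_{a_i}\big),\qquad \pi^1=\pi^0+\delta/Q.$$
If $S$ is not tight, then $\pi^0(S)-p(S)\ge1/Q$ and $|\delta(S)|<1$, so $\pi^1(S)>p(S)$.

If $S$ is tight but not intact, let $e_i$ be the first welded team it splits. By Definition 4, $S$ contains $a_i'$ and not $a_i$. Hence $\delta(S)\ge2^{-i}-\sum_{j=i+1}^r2^{-j}>0$.

If $S$ is intact, and in particular if $S=N$, then $\delta(S)=0$. ∎

For the unconstrained game, let $H$ be the graph on $N$ formed by the teams that are not subpar. Repeatedly delete a full vertex of degree one together with its edge. Let $K$ be the graph that remains when no such vertex is left.

**Lemma 3.** *In the unconstrained game:*

1. *The deleted edges, in order of deletion and with the deleted vertices as designated ends, form a welding sequence.*
2. *If $(S,x)$ is tight and $S$ splits no deleted edge, then every full vertex $q\in S$ of $K$ satisfies $\sum_{e\in K,\ e\ni q}(x_e-x_e^*)=0$.*
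3. *A component of $K$ with $n'$ vertices, $m'$ edges and $t$ non-full vertices satisfies $m'-n'+\max(t,1)\le k$.*

*Proof.* We show by induction on $i$ that the hypotheses in Definition 4 give $x_{e_i}=x^*_{e_i}$, which is positive. Every other edge of $H$ at $a_i$ was deleted earlier. Both its ends therefore lie in $S$, and $x$ agrees with $x^*$ on it by induction. Both $x$ and $x^*$ are supported on $H$ and saturate $a_i$, so they also agree on $e_i$. This proves the first statement. The same argument at $q$ proves the second.

Near $x^*$, the optimal face is the solution set in $\mathbb R^{E(H)}$ of the equations $\deg_x(q)=b_q$ for full $q$. The rows of the incidence matrix of a connected bipartite graph satisfy exactly one linear dependence, and it involves every row. Hence $k$ is the sum, over the components of $H$, of the non-negative numbers $m'-n'+\max(t,1)$. Deleting a full leaf does not change these numbers. ∎

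*Proof of Theorem 2.* Unions of components are always fairly paid by Corollary 1.

In the constrained game, every team of $M$ is essential. So every tight coalition is a union of components, and $\pi^0$ overpays all other coalitions.

In the unconstrained game, $H$ is the support of $M$. Since $k=0$, Lemma 3 shows that each component of $K$ is a tree with at most one non-full vertex. If such a tree had an edge, it would have a full leaf. Hence every edge of $H$ was deleted and is welded. So intact coalitions are unions of components, and $\pi^1$ overpays all other coalitions.

In both games, the affine hull of the core is therefore given by $c$ independent equations, one for each component. ∎

**Remark 2.** In a non-degenerate unconstrained game, complementary slackness leaves the dual at most one degree of freedom per component, and none if the component has a non-full player. The core has $s-1$ degrees of freedom for a component of size $s$. So non-dual core imputations exist unless every component is a single player or a pair with equal capacities.

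## 5 The Core of the Constrained Game with a Single Tie

**Theorem 3.** *In the constrained game, deciding whether a given player is paid sometimes is co-NP-complete. This holds even if there are exactly two optimal $b$-matchings, $b\le3$, all weights are $1$ or $2$, and $G$ has maximum degree at most $4$.*

We will lengthen the cycle of Example 1 and tie distant vertices together by essential teams.

*Proof.* Membership in co-NP follows from Remark 1. For hardness, take an instance of Not-All-Equal 3-SAT, which is NP-complete [Sch78]. For each clause, add the clause obtained by negating its three literals. Add an unused variable if necessary, so that the numbers of clauses and of variables are both even. The resulting formula $\Phi$ is satisfiable exactly when the original instance is a yes-instance. Moreover, any satisfying assignment leaves a false literal in each clause.

**The word.** The letters are $X,Y,Z$, all literals, and two private letters $s,t$ for each clause. Let $\omega$ be the concatenation of five parts:

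1. the block $\ell_1\,s\,s\,\ell_1\,\ell_3\,t\,t\,\ell_3$ for each clause $(\ell_1,\ell_2,\ell_3)$;
2. the block $XZY$;
3. the block $\ell\,\ell$ for each literal $\ell$;
4. the block $a\,Z\,\bar a\,XXYY$ for each variable $a$;
5. the block $\bar\ell_2\,s\,\ell_2\,t\,\bar\ell_2$ for each clause $(\ell_1,\ell_2,\ell_3)$.

The length $L$ of $\omega$ is odd.

**The game.** Take the even cycle $q,v_1,\dots,v_L$, and label $v_i$ with the $i$-th letter of $\omega$. Whenever $v_i$ and $v_j$ are successive occurrences of one letter, join them by a new path, called a *link*. It has length two if $i\equiv j\pmod 2$ and length three otherwise, and its interior vertices are labeled with the same letter. The graph is bipartite and has maximum degree at most $4$.

Player $q$ and the interior vertices of links have capacity $2$. The capacity of $v_i$ is one more than its number of link edges. The two edges at $q$ have weight $1$ and all others have weight $2$.

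Put $y=1$ on the $v_i$ and $y=0$ elsewhere. Choose $z$ so that every edge constraint of (1) holds with equality. Then $z=0$ on the cycle and $z>0$ on the links. For $S=N$, the right side of (2) vanishes exactly when $x$ uses every link edge and exactly one cycle edge at each $v_i$. There are two such $b$-matchings, so they are precisely the optimal ones. Thus all players except $q$ are full, the essential teams are the link edges, and no team is subpar.

We can now describe the tight pairs $(S,x)$. For each letter, $S$ contains all or none of its vertices, and $x$ uses all links inside $S$. Call a letter *marked* if $S$ contains its vertices. Let $\sigma_0,\dots,\sigma_L$ be the values of $x$ on the cycle edges in order, starting from $q$. We view $\sigma_i$ as the *state* after reading $i$ letters. The remaining conditions for tightness are exactly these:

- a marked letter flips the state;
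- an unmarked letter can be read only in state $0$, and leaves the state at $0$;
- if $q\notin S$, then $\sigma_0=\sigma_L=0$.

**If $\Phi$ is satisfiable, then $q$ is never paid.** Consider a triangle with sides $X,Y,Z$, and let $o$ be the corner where $X$ and $Y$ meet. We color the letters by sides so that $\omega$ becomes a closed walk from $o$.

The letters $X,Y,Z$ get their own colors. Under a satisfying assignment, color true literals $X$ and false literals $Y$. If $\ell_1$ and $\ell_2$ have different colors in a clause, give $s$ the color of $\ell_1$ and give $t$ the color $Z$. Otherwise $\ell_3$ and $\ell_2$ have different colors; give $s$ the color $Z$ and give $t$ the color of $\ell_3$. Up to exchanging $X$ and $Y$ in each piece, $\omega$ is now a concatenation of pieces
$$XX,\qquad XZZX,\qquad XZY,\qquad YYXZY,\qquad YZXYY.$$
Each piece is a closed walk from $o$.

For a color $W$, let $\sigma_i=1$ if after $i$ steps the walk is at the corner opposite $W$, and let $\sigma_i=0$ otherwise. A step along $W$ goes from state $0$ to state $0$, and any other step flips the state. For $W=X$ and $W=Y$, the first and last states are $0$.

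Write $N_W$ for the set of vertices whose letters have color $W$. We have shown that
$$N_Y\cup N_Z,\qquad N_X\cup N_Z,\qquad N_X\cup N_Y\cup\{q\}$$
are tight. So is $\{q\}$. Giving weight $1/2$ to each of these four coalitions in Theorem 1 shows that $q$ is never paid.

**If $\Phi$ is unsatisfiable, then $q$ is paid sometimes.** We claim that every tight coalition in which $Z$ is marked contains $q$. Suppose not, so that $\sigma_0=\sigma_L=0$.

Each piece $\ell_1ss\ell_1$ or $\ell_3tt\ell_3$ of Part 1 starts and ends in state $0$. Hence $s$ is marked whenever $\ell_1$ is, and $t$ is marked whenever $\ell_3$ is. Part 2 starts in state $0$. If $X$ is unmarked, then $Y$ is read in state $1$. So at least one of $X,Y$ is marked.

Suppose both are marked. Then every block of Part 3 starts in state $1$, so every literal is marked. It follows that every letter is marked. As $L$ is odd, $\sigma_L=1$, a contradiction.

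Suppose exactly one is marked. Then Part 4 starts in state $0$, and each $XXYY$ must start and end in state $0$. So each $aZ\bar a$ leads from state $0$ to state $0$, and exactly one of $a,\bar a$ is marked. Declare the unmarked literals true. Some clause is then false, so its letters $\ell_1,\ell_2,\ell_3,s,t$ are all marked and $\bar\ell_2$ is not. In the block of Part 5 for this clause, the second $\bar\ell_2$ is read in state $1$. This contradiction proves the claim.

Starting from $\pi^0$, move a small amount from one vertex labeled $Z$ to $q$. No tight coalition loses, and every other coalition was overpaid. So the result is in the core. For a small enough amount it pays every player, since all players except $q$ are full. ∎

**Remark 3.** The bounds on ties and on $b$ are best possible unless P = NP. Games with one optimal $b$-matching are covered by Theorem 2. For $b\le2$, polynomial-time separation [SV24] lets us maximize $\pi_q$ over the core by the ellipsoid method [GLS88].

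## 6 The Core of the Unconstrained Game under Degeneracy

### 6.1 An algorithm for few ties

**Theorem 4.** *For the unconstrained game, one can compute in time $2^{O(k)}\cdot\mathrm{poly}(|I|)$ a core imputation that overpays every coalition that is not always fairly paid. In particular, it pays exactly the players who are paid sometimes. The affine hull of the core can be computed within the same bound.*

The plan is to weld more teams, until few connected intact coalitions remain.

*Proof.* **Chains.** Call a vertex of $K$ a *junction* if it is not full or its degree in $K$ is not $2$. If a component of $K$ is a cycle of full vertices, declare one of them a junction. The edges of $K$ decompose into *chains*: paths between junctions, possibly with equal ends, having no junction in their interior.

Consider a component of $K$ with at least one edge, in the notation of Lemma 3. Its leaves are not full, and $\sum_v(\deg v-2)=2(m'-n')$. So at most $2(m'-n')+t$ of its vertices have degree at least $3$. By Lemma 3, it has at most $2k$ junctions. This also holds for a cycle of full vertices, since then $k\ge1$. The number of chains is the number of junctions plus $m'-n'$, which is at most $3k$.

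Fix a chain $v_0,\dots,v_\ell$, and write $x_i$ for the value of $x$ on its $i$-th edge $(v_{i-1},v_i)$. Suppose that $(S,x)$ is tight and $S$ splits no deleted edge. By Lemma 3, for $1\le i<j\le\ell$,
$$v_i,\dots,v_{j-1}\in S\quad\Longrightarrow\quad x_j-x_j^*=(-1)^{j-i}(x_i-x_i^*). \tag{3}$$

**Welding along chains.** Call edge $i$ *critical* if $x^*_i\le x^*_j$ for every edge $j$ of its chain with $j\equiv i\pmod2$. For a non-critical edge $i$, choose a nearest $j\equiv i\pmod 2$ with $x^*_j<x^*_i$, and put $d(i)=|j-i|$. Designate the end of edge $i$ that faces edge $j$. Append the non-critical edges of all chains to the sequence of Lemma 3, in non-decreasing order of $d$.

We check that this is a welding sequence. By symmetry, assume $j>i$. Suppose that $(S,x)$ is tight, $S$ splits no earlier edge of the sequence, $v_i\in S$, and $x_i=0$. Let $h\le j$ be the largest index with $v_i,\dots,v_{h-1}\in S$.

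If $h=j$, then (3) gives $x_j=x_j^*-x_i^*<0$, which is impossible. So $h<j$, $v_h\notin S$ and $x_h=0$. Now (3) gives $x_h^*=(-1)^{h-i}x_i^*$. Since $x^*$ is positive on $H$, we get $h\equiv i\pmod 2$ and $x_h^*=x_i^*$. Thus edge $h$ is non-critical, with $d(h)\le j-h<d(i)$. It comes earlier in the sequence and $S$ splits it, a contradiction.

**Atoms.** An *atom* is an intact coalition $S$ that has a tight pair $(S,x)$ with exactly one component. If $S$ is intact and $(S,x)$ is tight, then $x$ uses every welded team having an end in $S$. So the components of $(S,x)$ are atoms. By Lemma 1, their worths add up to $p(S)$.

An atom $S$ splits no deleted edge, so it is determined by its vertices in $K$. These are connected by the edges of $K$ that $x$ uses. If they include no junction, they form an interval of a chain, and there are at most $n^2$ such intervals.

Otherwise, fix the set of junctions in $S$ and consider one chain. If $x$ is positive on the whole chain, then $S$ contains the chain. If not, connectivity shows that the interior vertices in $S$ are those before the first zero edge and those after the last zero edge.

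Let $i$ be the first zero edge, and suppose $i>1$. Then $v_0,\dots,v_{i-1}\in S$, so edge $i$ is not welded and is therefore critical. An earlier critical edge of the same parity would have the same $x^*$-value, and by (3) it would also be zero. Hence $i$ is either $1$, the first odd critical edge, or the first even critical edge. Likewise, the last zero edge has three possible positions.

So each chain allows at most ten possibilities, and each component of $K$ carries at most $2^{2k}10^{3k}$ atoms that contain a junction. We can therefore list a family $\mathcal F$ of $2^{O(k)}n^2$ coalitions that contains all atoms and all singletons.

**The imputation.** Let
$$P=\{\pi:\ \pi(N)=p(N),\ \ \pi(A)\ge p(A)\text{ for all }A\in\mathcal F\}\ \supseteq\ C(I).$$
Find a point $\pi^2$ in the relative interior of $P$ by linear programming, and take $\pi^1$ from Lemma 2. Let $Q'$ be a common denominator of $w$ and $\pi^1$, and let $B=\|\pi^2\|_1+p(N)$. Output
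$$\pi=(1-\varepsilon)\pi^1+\varepsilon\pi^2,\qquad\text{where }\varepsilon=\frac1{2+Q'B}.$$

If $S$ is not intact, then $\pi(S)-p(S)\ge(1-\varepsilon)/Q'-\varepsilon B>0$. If $S$ is intact, decompose it into atoms $A_i$ as above. Then
$$\pi(S)-p(S)=\varepsilon\sum_i\big(\pi^2(A_i)-p(A_i)\big)\ge0.$$
Hence $\pi\in C(I)$. If equality holds, then the constraint of each $A_i$ is an equality at $\pi^2$, and therefore throughout $P$. In that case $S$ is always fairly paid, as required.

Finally, every always fairly paid coalition is a disjoint union of always fairly paid atoms. So the members of $\mathcal F$ that $\pi$ does not overpay give equations for the affine hull of the core. ∎

### 6.2 Hardness for many ties

**Theorem 5.** *For the unconstrained game, deciding each of the following is NP-complete, even if all weights are $1$, $b\le50$, and every player is essential:*

1. *a given player is never paid;*
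2. *a given team is always fairly paid;*
3. *the core is a single point;*
4. *$C(I)=D(I)$.*

*Under the Exponential Time Hypothesis, none of them can be decided in time $2^{o(k)}\cdot\mathrm{poly}(|I|)$.*

We reduce from satisfiability of a formula $\Phi$ with $m$ clauses, each of at most three literals, in which every variable occurs at most three times. The reduction from 3-SAT to this problem [Tov84] has linear size. So under the Exponential Time Hypothesis it has no $2^{o(m)}$-time algorithm [IPZ01].

Create a *token* for each pair of complementary literal occurrences, and let both occurrences own it. Add private tokens until every occurrence owns exactly two. Then $\Phi$ is satisfiable if and only if one can choose an occurrence from each clause so that no two chosen occurrences share a token.

The gadget $\Gamma$ has the following vertices.

| Vertex | Side | Capacity |
|---|---|---|
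| occurrence | $V$ | 50 |
| token | $U$ | 12 |
| post $j_0$ | $U$ | 12 |
| posts $j_1,\dots,j_{m-1}$ | $U$ | 26 |
| post $j_m$ | $U$ | 13 |

An occurrence in clause $i$ is adjacent to its two tokens and to $j_{i-1}$ and $j_i$. In addition, each vertex in the table has a *twin*: a pendant neighbor of the same capacity on the other side.

The graph $G$ consists of twelve disjoint copies of $\Gamma$ and eight more players. Players $f_1,\dots,f_4\in V$ have capacity $13$ and are adjacent to all of $U$. Players $g_1,\dots,g_4\in U$ have capacity $12$ and are adjacent to all of $V$. All weights are $1$.

Call a coalition $S$ *self-sufficient* if some $b$-matching of $G[S]$ saturates $S\cap U$. Matching each vertex fully to its twin, and $g_i$ to $f_i$, shows that $N$ is self-sufficient. Since $b(V)-b(U)=4$ and all capacities are at least $12$, every player is essential.

Let $\pi^U$ pay $b_q$ to each $q\in U$ and nothing to $V$. This is the dual imputation given by $y=\mathbf 1_U$. It pays self-sufficient coalitions exactly their worth, and it overpays all others by at least $1$.

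Define the *size* of $q$ as $s_q=\lceil b_q/13\rceil$, so that $s_q\le4$ and $12s_q\le b_q\le13s_q$. Put $\nu_q=s_q$ on $V$ and $\nu_q=-s_q$ on $U$. Then $\nu(N)=0$. Define the vector $\chi$ by
$$b(S\cap V)-b(S\cap U)=13\,\nu(S)+\chi(S)\qquad\text{for all }S. \tag{4}$$
Thus $\chi$ is $-2$ on occurrences, $1$ on tokens, $j_0$ and the $g_i$, and $0$ on the other posts and the $f_i$. A twin has the negative of its partner's value.

**Lemma 4.** *Every core imputation has the form $\pi^U+\alpha\nu$ with $\alpha\ge0$. If $\Phi$ is satisfiable, then $\alpha=0$.*

*Proof.* Write the imputation as $\pi^U+\delta$. Then $\delta(N)=0$, and $\delta(S)\ge0$ for every self-sufficient $S$. Each pair $\{f_i,g_j\}$ is self-sufficient, and so is its complement. Hence $\delta$ has a common value $\alpha$ on the $f_i$ and the value $-\alpha$ on the $g_j$. Since $\alpha$ is the payment to $f_1$, it is non-negative.

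Let $q$ belong to a copy of $\Gamma$. If $q\in U$, then $q$ together with $s_q$ of the $f_i$ is self-sufficient. If $q\in V$, then $q$ together with $s_q$ of the $g_j$ is self-sufficient. Therefore $\delta\ge\alpha\nu$. Both vectors sum to zero, so they are equal.

Now let $\Phi$ be satisfiable. Choose one occurrence per clause, with no shared tokens. Let $S$ consist of $g_1$ and, in every copy, the chosen occurrences, their tokens and all posts. Match each chosen occurrence $12$ times with each of its tokens and $13$ times with each of its posts. The exception is the occurrence in clause $1$, which is matched only $12$ times with $j_0$, and once with $g_1$.

The twelve copies together saturate $g_1$, so $S$ is self-sufficient. Each copy contributes $4m-2m-2m=0$ to $\nu(S)$. Hence $\nu(S)=-1$, which forces $\alpha=0$. ∎

**Lemma 5.** *Suppose $\Phi$ is unsatisfiable. Let $R$ be a set of vertices of $\Gamma$ and let $x$ be a $b$-matching of $\Gamma[R]$. Then the unused capacity $\rho=\sum_{q\in R}(b_q-\deg_x(q))$ is at least $12\chi(R)$.*

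*Proof.* If $R$ contains a vertex $q$ and its twin, remove both, together with their edges. This does not change $\chi(R)$. It does not increase $\rho$, because the number of times $q$ was matched with other vertices is at most the unused capacity of its twin.

Next remove every isolated vertex $q$ of $\Gamma[R]$. This lowers $\rho$ by $b_q$, which is at least $12\chi_q$. So it suffices to treat sets $R$ that have no twins and no isolated vertices.

Every token of $R$ is now owned by an occurrence in $R$. So there are at most twice as many tokens as occurrences, and $\chi(R)\le1$. There is nothing to prove unless $\chi(R)=1$. In that case $j_0\in R$, no two occurrences in $R$ share a token, and all their tokens lie in $R$.

Since $\Phi$ is unsatisfiable, some clause $i$ has no occurrence in $R$. Let $R'$ consist of the posts of $R$ among $j_0,\dots,j_{i-1}$, the occurrences of $R$ in clauses before $i$, and their tokens. No edge of $\Gamma[R]$ leaves $R'$.

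An occurrence and its two tokens contribute $50-24=26$ to $b(R'\cap V)-b(R'\cap U)$. The post $j_0$ contributes $-12$, and every other post of $R'$ contributes $-26$. So this difference is congruent to $-12$ modulo $26$, and its absolute value is at least $12$. As $x$ uses equal capacity on the two sides of $R'$, we get $\rho\ge12$. ∎

**Lemma 6.** *If $\Phi$ is unsatisfiable, then $\pi^U+\nu/(5n)$ is in the core.*

*Proof.* Since $|\nu(S)|\le4n$, it suffices to show that $\nu(S)\ge0$ for every self-sufficient $S$. Let $x$ be a $b$-matching of $G[S]$ that saturates $S\cap U$. Its unused capacity is $W=b(S\cap V)-b(S\cap U)\ge0$.

Restrict $x$ to each copy of $\Gamma$. The eight players outside the copies have total capacity $100$, so the unused capacities of these restrictions add up to at most $W+100$. The same eight players contribute at most $4$ to $\chi(S)$. By Lemma 5,
$$\chi(S)\le4+\frac{W+100}{12}.$$
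Now (4) gives
$$13\,\nu(S)=W-\chi(S)\ge-4-\frac{100}{12}>-13.$$
Since $\nu(S)$ is an integer, it is non-negative. ∎

*Proof of Theorem 5.* Each statement asserts that polynomially many linear inequalities are valid on the core, so it is in NP by Remark 1. For the third statement, these are $\pi_q\le\pi^0_q$ for all $q$. For the fourth, they are $\pi_i/b_i+\pi_j/b_j\ge w_{ij}$ for all teams.

By Lemmas 4 and 6, the core of our game is $\{\pi^U\}$ if $\Phi$ is satisfiable. Otherwise it is a segment containing points with $\alpha>0$. Player $f_1$ receives $\alpha$. A team formed by $g_1$ and an occurrence has worth $12$ and receives $12+3\alpha$. Since $f_1$ is not full, every dual imputation pays it zero, so $D(I)=\{\pi^U\}$.

Thus, for this player and this team, each of the four statements is equivalent to the satisfiability of $\Phi$. The last assertion follows from $k\le|E|=O(m)$. ∎

In both of our reductions, either some player is never paid or some core imputation pays everyone. This strengthens the hardness of finding a max-min core imputation [GTV25].

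**Corollary 2.** *Unless P = NP, the value $\max_{\pi\in C(I)}\min_q\pi_q$ cannot be approximated within any multiplicative factor in polynomial time. This holds for the constrained game under the restrictions of Theorem 3, and for the unconstrained game under those of Theorem 5.*

## 7 Discussion

By Corollary 1, the optimal $b$-matchings determine who can be paid, just as in the assignment game. By Theorem 3, extracting this information is hard in the constrained game even when there are only two of them. For the unconstrained game, we do not know whether it can be done in time polynomial in the input size and the number of optimal $b$-matchings.

We did not optimize the constant $50$ in Theorem 5. What is the smallest capacity bound for which the unconstrained problem is hard?

Finally, we have not determined the complexity of deciding $C(I)=D(I)$ in the constrained game. There $D(I)$ is given as a projection, so our argument for membership in NP does not apply.
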